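# A Lower Bound for Relative Localization Under Bounded Acceleration, Asymptotically Attained by Circular Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately $n\ge3$ planar unmanned aerial vehicles (UAVs) can localize one another when both the motion and the estimator are freely designed. The UAVs are double integrators with displacement, range, and optional target measurements, all subject to isotropic Gaussian noise. Their acceleration inputs and root-mean-square formation radius are bounded, and the circle saturating both bounds is sampled at least 24 times per revolution. An explicit lower bound on the long-run relative mean-square error is proved for every causal controller, estimator, ranging graph, and noise level. In the small-noise limit, a rotating regular polygon with a centralized controller and filter attains the bound, constant included, in two regimes. The first is exact ranging on a circulant graph of degree at most four. The second is noisy ranging on the complete graph as $n\to\infty$. Conversely, any scheme close enough to the bound must fly nearly circular paths. Finally, with noisy ranging on a ring, tracking the polygon costs at least $n-2$ times the exact-range optimum in the small-noise limit.

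## I. INTRODUCTION

A UAV team without satellite positioning can recover its relative positions from mutual distances and self-displacements. Distances do not change when the whole formation turns, so its orientation must be revealed by relative motion. Nguyen *et al.* [3] proved that a recursive least squares estimator converges without noise when this motion is persistently exciting. Liu, Zhang, Zhang, and Hu [1], building on [2], obtain the excitation from the rotating circle that encloses a target. The idea has since been applied to surface vehicles [4].

These works ask whether a motion is sufficient for convergence. With noise, the estimation error enters the tracking bound of [1, Theorem 3] as an unspecified constant. How much could localization be improved by another filter, another graph, or a controller that maneuvers in response to its uncertainty?

The closest studies optimize a Fisher matrix or a linearized covariance. Fixed formations are optimized in [5]–[7], and evenly spaced range sensors around a target are shown to be optimal in [8]. Motion is optimized one step ahead in [9] and over a finite horizon in [10], where encircling paths arise. To our knowledge, the optimal long-run error over all feedback controllers has not been determined.

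Our lower bound uses the Bayesian Cramér–Rao method of perturbing an entire path [11], [12]. Bounds of this kind also apply to adaptive control [13]. The perturbation used here rotates past configurations by fading angles, which no range sensor can detect. A summation by parts, as in the virial theorem, then bounds the information by the acceleration and the radius. Showing that the circle is the maximizer requires a sign property of the optimal fading weights.

For the model of Section II, including its sampling assumption, the contributions are as follows.

1. An explicit error floor is proved for all admissible schemes and all noise levels. Approaching it forces circular motion.
2. A centralized scheme with bounded inputs attains the floor in the small-noise limit. It does so for exact ranges with at most four neighbors per UAV, and for noisy ranges on the complete graph as $n\to\infty$. In these regimes the circular pattern of [1] cannot be improved.
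3. The ring used in the experiments of [1] can be improved. For polygon tracking, adding second neighbors reduces the small-noise error by a factor of at least $n-2$ in the limit of accurate ranging.

Section II states the problem, and Section III derives the weights. Sections IV and V construct the estimator and controller. Section VI proves the theorems, Section VII evaluates the bound, and Section VIII concludes.

## II. PRELIMINARIES

*Notations:* The plane is identified with $\mathbb C$, and $\iota=\sqrt{-1}$. The space $\mathbb C^n$ carries the real inner product $\langle y,y'\rangle=\operatorname{Re}\sum_i\bar y_iy_i'$. Let $\Pi$ be the orthogonal projection onto $\mathcal H=\{y:\sum_iy_i=0\}$, which has real dimension $2n-2$. Write $\Delta y_k=y_k-y_{k-1}$ and

$$\mathbb E_NX_k=\frac1N\sum_{k=2}^{N+1}\mathbb EX_k,\qquad \overline{\mathbb E}X_k=\limsup_{N\to\infty}\mathbb E_NX_k .$$

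The pseudoinverse of an operator $R$ is $R^\dagger$. The letter $C$ denotes constants that may change between lines.

### A. Graphs and Rigidity

Distances are measured on the edges of an undirected graph $\mathcal G=(\{1,\dots,n\},\mathcal E)$, with $n\ge3$. For a configuration $z$ of distinct points, define $R(z):\mathcal H\to\mathbb R^{\mathcal E}$ by

$$(R(z)e)_{ij}=\Big\langle\frac{z_i-z_j}{|z_i-z_j|},\,e_i-e_j\Big\rangle .$$

Let $\zeta=(e^{2\pi\iota j/n})_{j=1}^n$ and $R=R(\zeta)$. The circulant graph $C_n(1,2)$ joins $j$ to $j\pm1$ and $j\pm2$ modulo $n$.

**Lemma 1.** *If $\mathcal G$ contains $C_n(1,2)$, then $\ker R=\mathbb R\iota\zeta$. If $\mathcal G$ is complete, then $R^TR$ has eigenvalue $n$ on $\zeta$ and eigenvalue $n/2$ on the orthogonal complement of $\mathbb C\zeta$ in $\mathcal H$.*

*Proof.* Subtract an infinitesimal rigid motion from a kernel vector so that it vanishes at vertices 1 and 2. Vertex $j+2$ is joined to $j$ and $j+1$ by nonparallel edges, so the vector vanishes everywhere by induction. The second statement is due to Zhu; see [14, Lemma 4.1 and Proposition 4.4]. ∎

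### B. Dynamics and Measurements

Eliminating velocity from the double-integrator model of [1] gives

$$\Delta^2p_k=T^2u_{k-2}+w_k,\qquad k\ge2, \tag{1}$$

where $p_k,u_k\in\mathbb C^n$ are the positions and inputs, and $T$ is the sampling interval. For $k\ge2$, the displacement, target, and range measurements are

$$\delta_k=\Delta p_k+o^\delta_k,\qquad q_k=p_k-p_k^{\rm tar}\mathbf 1+o^q_k,\qquad d_{ij,k}=|p_{i,k}-p_{j,k}|+o^d_{ij,k}. \tag{2}$$

The initial positions $p_0,p_1$ and the target path $p^{\rm tar}$ are arbitrary and deterministic. All real coordinates of $w,o^\delta,o^q,o^d$ are independent centered Gaussians, with respective variances

$$\varepsilon^2/b,\qquad\varepsilon^2/a,\qquad\varepsilon^2/c,\qquad\varepsilon^2\nu .$$

Here $\varepsilon,a,b>0$ and $c,\nu\ge0$. The value $c=0$ means that the target is occluded and $q_k$ is absent. The value $\nu=0$ means exact ranging.

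### C. Problem Statement

The relative positions are encoded by $z_k=\Pi p_k$. A *scheme* chooses $u_k$ and an estimate $\hat z_k\in\mathcal H$ from all measurements up to time $k$ and an independent random seed. It is *admissible* if

$$|u_{i,k}|\le U\ \text{ for all }i,k,\qquad \overline{\mathbb E}\|z_k\|^2\le n\rho^2. \tag{3}$$

Since $\|z_k\|^2\le\sum_i|p_{i,k}-p_k^{\rm tar}|^2$, the second condition holds whenever the root-mean-square distance to the target is at most $\rho$. The error of a scheme is

$$\mathcal M=\overline{\mathbb E}\,\frac{\|\hat z_k-z_k\|^2}{\|z_k\|^2},$$

and $\mathcal M^*$ is its infimum over admissible schemes. The normalization prevents a scheme from gaining accuracy by shrinking the formation to a point.

**Assumption 1.** The quantity $x=T^2U/\rho$ equals $2-2\cos\omega$ for some $0<\omega\le\pi/12$.

*Remark.* The angle $\omega$ is the phase advance per sample on a circle of radius $\rho$ flown at acceleration $U$. It corresponds to $\Delta\theta$ in [1], where the value $0.05$ is used. No speed or communication limits are imposed here. Adding them preserves all the lower bounds.

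## III. OPTIMAL WEIGHTS FOR THE CIRCULAR PATTERN

For a square-summable sequence $g=(g_l)_{l\ge0}$ of scalars or vectors, define

$$\mathcal Q(g)=\sum_{l\ge0}\Big(c\|g_l\|^2+a\|g_l-g_{l+1}\|^2+b\|g_l-2g_{l+1}+g_{l+2}\|^2\Big).$$

For real $h$, put $\mathcal Q_\omega(h)=\mathcal Q((h_le^{-\iota\omega l})_l)$, with associated bilinear form $\mathcal Q_\omega(h,h')$. The constant governing the problem is

$$\Phi=\min\{\mathcal Q_\omega(h):h\in\ell^2\text{ real},\ h_0=1\}. \tag{4}$$

For such $h$, write $r_j=\sum_{l\ge0}h_lh_{l+j}$ and

$$A_0=\mathcal Q(h),\qquad A_1=ar_1+b(4r_1-4r_2-2h_1),\qquad A_2=br_2 .$$

If vectors $y_l$ satisfy $\langle y_l,y_{l+j}\rangle=\Gamma_j$ for all $l$ and $j=0,1,2$, then expanding the squares gives

$$\mathcal Q((h_ly_l)_l)=A_0\Gamma_0+A_1(2\Gamma_0-2\Gamma_1)+A_2(6\Gamma_0-8\Gamma_1+2\Gamma_2). \tag{5}$$

In particular, $\mathcal Q_\omega(h)=A_0+A_1x+A_2x^2$.

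**Lemma 2.** *Under Assumption 1, problem (4) has a unique minimizer $h$. It decays geometrically and satisfies*

$$\mathcal Q_\omega(h,h')=\Phi h_0'\quad\text{for every real }h'\in\ell^2. \tag{6}$$

*Moreover, $A_1>0$ and $A_1+2xA_2>0$.*

*Proof.* By homogeneity take $b=1$. Put $\gamma=\cos\omega$ and $\sigma=\sqrt2\sin\omega<0.37$. Within this proof $a=0$ is allowed, and the superscript $\circ$ marks values at $a=c=0$.

*Step 1: the minimizer.* Consider

$$t(\phi)=c+2a+6-2(a+4)\gamma\cos\phi+2\cos2\omega\cos2\phi .$$

This is the average of $c+a|1-e^{\iota\theta}|^2+|1-e^{\iota\theta}|^4$ over $\theta=\phi\pm\omega$, so it is positive. Spectral factorization gives $t(\phi)=\kappa^{-1}|1-s_1e^{\iota\phi}+s_2e^{2\iota\phi}|^2$, with both roots of $\lambda^2-s_1\lambda+s_2$ inside the unit disc. Comparing coefficients,

$$\kappa(c+2a+6)=1+s_1^2+s_2^2,\qquad\kappa(a+4)\gamma=s_1(1+s_2),\qquad\kappa\cos2\omega=s_2. \tag{7}$$

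Thus $0<s_2<1$ and $0<s_1<1+s_2$. For $h_0=1$, expansion gives

$$\mathcal Q_\omega(h)=\frac1\kappa\Big[1+(h_1-s_1)^2+\sum_{l\ge0}(h_{l+2}-s_1h_{l+1}+s_2h_l)^2\Big]-a-5-h_1^2+4\gamma h_1 .$$

Next, $2(1+s_2)/\sqrt\kappa=\sqrt{t(0)}+\sqrt{t(\pi)}\ge x+(4-x)=4$, with equality at $a=c=0$. Since $s_2=\kappa(1-\sigma^2)$, this says $|1-\sqrt\kappa|\ge\sigma\sqrt\kappa$. The alternative $\sqrt\kappa\ge1/(1-\sigma)$ contradicts $s_2<1$. Hence $\kappa\le\kappa^\circ=(1+\sigma)^{-2}<1$, and the unique minimizer is

$$h_1=\frac{s_1-2\gamma\kappa}{1-\kappa},\qquad h_{l+2}=s_1h_{l+1}-s_2h_l. \tag{8}$$

It decays geometrically, and $h_1>0$ by (7). Stationarity in the direction $h'-h_0'h$ gives (6).

*Step 2: an upper bound on $h_1$.* We have $(1-\kappa)(1-\gamma h_1)=1+s_2-\gamma s_1>0$. Eliminating $a$ from (7) gives

$$\gamma^2\kappa c=(1+s_2-\gamma s_1)^2-(1+s_2^2-2\kappa)\sin^2\omega,$$

or equivalently

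$$(1-\gamma h_1)^2=\frac{\gamma^2\kappa c}{(1-\kappa)^2}+\Big(1-\frac{\kappa^2\sin^22\omega}{(1-\kappa)^2}\Big)\sin^2\omega .$$

The right side is smallest at $c=0$, $\kappa=\kappa^\circ$. Therefore $h_1\le h_1^\circ<\gamma$, where

$$h_1^\circ=\frac{2\gamma}{2+\sigma},\qquad s_1^\circ=\frac{2\gamma}{1+\sigma},\qquad s_2^\circ=\frac{1-\sigma}{1+\sigma}>0.45 .$$

*Step 3: reduction to one sign.* Multiply the recursion in (8) by $h_l$, $h_{l+1}$, and $h_{l+2}$ in turn, and sum over $l$:

$$r_2=s_1r_1-s_2r_0,\qquad(1+s_2)r_1=s_1(r_0-1)+h_1,\qquad r_0-1-h_1^2=s_1(r_1-h_1)-s_2r_2 .$$

The middle identity gives $r_1>h_1/2$, so $A_1+4A_2=(a+4)r_1-2h_1>0$. Since

$$A_1+2xA_2=(1-x/2)A_1+(x/2)(A_1+4A_2),$$

it remains to prove $A_1>0$. Put

$$\chi=h_1^2-s_1h_1+s_2=\kappa\big[(\gamma-h_1)^2-\sin^2\omega\big].$$

The three identities yield

$$r_0-r_2=1+\frac{\chi}{1-s_2},\qquad(1+s_1+s_2)(r_1-r_2)=(s_1+s_2)(r_0-r_2)+h_1-s_1 .$$

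Consequently, $W=(1-s_2)(1+s_1+s_2)(2r_1-2r_2-h_1)$ satisfies

$$W=(1-s_2)(1-h_1)(h_1+s_2)+(1+2s_1+s_2)\chi. \tag{9}$$

As $r_1>0$, it suffices to show $W>0$.

*Step 4: the sign.* The case $\chi\ge0$ is immediate. Suppose $\chi<0$, so that $h_1>\gamma-\sin\omega>0.7$. From $\kappa\le\kappa^\circ$ and $h_1\le h_1^\circ<\gamma$ we obtain

$$\chi\ge\chi^\circ=-\frac{\sigma^2}{(2+\sigma)^2},\qquad s_2\le s_2^\circ,\qquad s_1=(1-\kappa)h_1+2\gamma\kappa\le s_1^\circ .$$

The first term of (9) decreases in $h_1$ for $h_1\ge1/2$, and

$$(1-s_2)(h_1^\circ+s_2)-(1-s_2^\circ)(h_1^\circ+s_2^\circ)=(s_2^\circ-s_2)(s_2+s_2^\circ+h_1^\circ-1)\ge0 .$$

Hence

$$W\ge W^\circ=\frac{2\sigma\big[(\sigma+x)\big(2\gamma+(2+\sigma)s_2^\circ\big)-\sigma(2\gamma+1)\big]}{(1+\sigma)(2+\sigma)^2}.$$

This is positive, because $(2+\sigma)s_2^\circ\ge1$ whenever $\sigma\le\sqrt2-1$. ∎

From now on, $h$ denotes this minimizer. By Lemma 2, the numbers

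$$\mu_1=\frac{A_1}{2x},\qquad\mu_0=A_0+x^2\mu_1,\qquad\mu_2=A_2+\mu_1$$

are positive, and

$$\mu_0+x^2\mu_2=\Phi. \tag{10}$$

*Remark.* The constant is explicit. With $b$ normalized to one, put $\bar t=\frac12(\sqrt{t(0)}+\sqrt{t(\pi)})$. Then $\kappa^{-1/2}=\frac12(\bar t+\sqrt{\bar t^2-4\cos2\omega})$, and (7) and (8) give $h_1,h_2$. Taking $h'=(1,0,\dots)$ in (6) gives, in the original units,

$$\Phi=a+b+c-(a+2b)h_1\cos\omega+bh_2\cos2\omega. \tag{11}$$

## IV. STATE ESTIMATION

Assume that $\mathcal G$ contains $C_n(1,2)$, and fix $0<\varrho<\rho$. The desired pattern is $z_k^*=\varrho e^{\iota\omega k}\zeta$, and the formation error is $e_k=z_k-z_k^*$. With $\mathbf t=\iota\zeta/\sqrt n$, decompose

$$e_k=e^{\iota\omega k}(\alpha_k\mathbf t+\beta_k),\qquad\alpha_k\in\mathbb R,\quad\beta_k\perp\mathbf t .$$

The ranges determine $\beta_k$ to first order. If $d^*$ lists the edge lengths of the desired pattern, set

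$$\hat\beta_k=R^\dagger(d_k-d^*).$$

To estimate the orientation error $\alpha_k$, put $X_m=h_{k-m}e^{\iota\omega m}\mathbf t$ and define

$$L_k(y)=\sum_{m=4}^k\Big(c\langle X_m,y_m\rangle+a\langle\Delta X_m,\Delta y_m\rangle+b\langle\Delta^2X_m,\Delta^2y_m\rangle\Big).$$

Let $\hat L_k$ be obtained from $L_k(e)$ by replacing $e_m$, $\Delta e_m$, and $\Delta^2e_m$ with the available quantities

$$q_m-z_m^*,\qquad\delta_m-\Delta z_m^*,\qquad T^2u_{m-2}-\Delta^2z_m^* .$$

The centroid and target positions drop out because $X_m\in\mathcal H$. The estimator is

$$\hat\alpha_k=\frac{\hat L_k-L_k\big((e^{\iota\omega m}\hat\beta_m)_m\big)}{\Phi},\qquad\hat z_k=z_k^*+e^{\iota\omega k}(\hat\alpha_k\mathbf t+\hat\beta_k). \tag{12}$$

## V. FORMATION CONTROL

Gaussian noise eventually causes large excursions, where the linearization behind (12) fails. The controller therefore uses a coarser estimate that is valid in every state.

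Let $\lambda=x(\rho-\varrho)/2$ and $\pi_\lambda(y)=\lambda y/\max(\lambda,\|y\|)$. Apply

$$T^2u_k=-xz_{k+1}^*+\eta_k,\qquad\text{so that}\qquad\Delta^2e_{k+2}=\eta_k+\Pi w_{k+2}. \tag{13}$$

Time is divided into blocks of five steps starting at $t=2,7,12,\dots$. The correction $\eta_k\in\mathcal H$ vanishes except in the last two steps of each block.

For an edge $\{j,j+1\}$, write $\xi_l=z_{j,t+l}-z_{j+1,t+l}$. The following is a second difference of the range identity used in [1], [3]:

$$\tfrac12\Delta^2\big(|\xi_l|^2-|\xi_l-\xi_0|^2\big)=\langle\Delta^2\xi_l,\xi_0\rangle,\qquad l=2,3. \tag{14}$$

Evaluate the left side from the measured ranges and displacements. On the right, replace $\Delta^2\xi_l$ by its noise-free value $-x(z^*_{j,t+l-1}-z^*_{j+1,t+l-1})$. These two vectors have fixed nonzero length and meet at angle $\omega$, so the two equations can be solved for $\xi_0$.

Summing the solutions along the path $1,\dots,n$, centering, and subtracting $z_t^*$ gives an estimate $\check e$ of $e_t$. With $\check v=\Pi\delta_{t+1}-\Delta z^*_{t+1}$, set

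$$\eta_{t+3}=-\pi_\lambda(\check e),\qquad\eta_{t+4}=\pi_\lambda(\check e)-\pi_\lambda(\check v). \tag{15}$$

Then $T^2|u_{i,k}|\le x\varrho+2\lambda=T^2U$.

*Remark.* This scheme pools all measurements and regulates only relative positions. A common input for following the target would not affect $z_k$, but would need its own share of the acceleration budget.

## VI. THEORETICAL ANALYSIS

Three lemmas are established first. Assumption 1 is in force throughout.

Condition on the seed and fix $k$. By the chain rule, the positions and measurements at times $2,\dots,k$ have a joint density $\varpi$ proportional to

$$\exp\Big(-\frac1{2\varepsilon^2}\sum_{m=2}^k\big(b\|w_m\|^2+a\|o_m^\delta\|^2+c\|o_m^q\|^2+\nu^{-1}\|o_m^d\|^2\big)\Big),$$

with the noises expressed through (1) and (2). If $c=0$, the variables $q_m$ are omitted. If $\nu=0$, the ranges are functions of the positions and their term is omitted. Any variation of the positions that keeps all measurements fixed also keeps the inputs and estimates fixed.

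**Lemma 3.** *Let $\mathcal D$ be differentiation along a volume-preserving flow of $(p_2,\dots,p_k)$ that keeps all measurements fixed, and let $S=-\mathcal D\log\varpi$. If $f$ and $\varpi$ are locally Lipschitz along almost every flow line, and $f,\mathcal Df,S$ are square integrable, then $\mathbb E\,\mathcal Df=\mathbb E[fS]$.*

*Proof.* The integral of $f\varpi$ is unchanged by the time-one map. By Fubini's theorem and volume preservation, the integrable function $\mathcal D(f\varpi)=(\mathcal Df-fS)\varpi$ has integral zero. ∎

Let $g_l^k=h_lz_{k-l}$ for $l\le k-2$, and $g_l^k=0$ otherwise. Define

$$I_N=\mathbb E_N\|z_k\|^2,\qquad Y_N=\mathbb E_N\|T^2\Pi u_{k-1}\|^2,\qquad D_N=\mathbb E_N\|T^2\Pi u_{k-1}+xz_k\|^2 .$$

**Lemma 4.** *For every admissible scheme, as $N\to\infty$,*

$$\mathbb E_N\mathcal Q(g^k)\le\mu_0I_N+\mu_2Y_N-\mu_1D_N+(2n-2)\varepsilon^2r_0+o(1).$$

*Proof.* The second differences of $z$ are bounded in $L^2$, so $z_k-2z_{k+j}+z_{k+2j}$ has $L^2$ norm $O(j^2)$. Averaging over $1\le j\le m$ and using (3) gives

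$$\mathbb E\|z_k\|^2\le C(k+m)/m+Cm^4 .$$

Since $m$ is arbitrary, $\mathbb E\|z_k\|^2=o(k)$. Hence a fixed time shift changes $\Gamma_j=\mathbb E_N\langle z_k,z_{k-j}\rangle$ by $o(1)$.

Every averaged inner product of configurations in $\mathbb E_N\mathcal Q(g^k)$ is bounded in modulus by $I_N$. By dominated convergence in $l$, identity (5) therefore holds for $\mathbb E_N\mathcal Q(g^k)$ up to $o(1)$. Since $w_{k+1}$ is independent of $z_k$ and $u_{k-1}$,

$$2\Gamma_0-2\Gamma_1=-\mathbb E_N\langle z_k,\Delta^2z_{k+1}\rangle+o(1)=\frac{Y_N+x^2I_N-D_N}{2x}+o(1),$$

$$6\Gamma_0-8\Gamma_1+2\Gamma_2=\mathbb E_N\|\Delta^2z_{k+1}\|^2+o(1)=Y_N+\frac{(2n-2)\varepsilon^2}{b}+o(1).$$

Substitute these into (5) and use $A_2/b=r_2\le r_0$. ∎

**Lemma 5.** *Under (13)–(15), from any initial state, $\overline{\mathbb E}\|e_k\|^s=O(\varepsilon^s)$ as $\varepsilon\to0$, for every integer $s\ge1$.*

*Proof.* Take $\varepsilon\le1$. Constants below do not depend on $\varepsilon$. For the block starting at $t$, write $e=e_t$ and $v=e_{t+1}-e_t$, and mark the next block by $+$.

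Let $\Xi$ be one plus $\varepsilon^{-2}$ times the total squared norm of $w_{t+2},\dots,w_{t+6}$ and of the range and displacement noises at times $t,\dots,t+3$. It is independent of $(e,v)$. Its law does not depend on $t$ or $\varepsilon$, and all its moments are finite. From (14),

$$\|\check e-e\|\le C\varepsilon\Xi(1+\|e\|+\|v\|),\qquad\|\check v-v\|\le C\varepsilon\Xi .$$

By (13) and (15), up to errors of norm $C\varepsilon\Xi$,

$$e^+=e-\pi_\lambda(\check e)+5v,\qquad v^+=v-\pi_\lambda(\check v).$$

The saturation satisfies

$$\|\pi_\lambda(y')-\pi_\lambda(y)\|\le2\lambda\min\Big\{1,\frac{\|y'-y\|}{\max(\lambda,\|y\|)}\Big\}.$$

Use the second entry when $\|v\|\le1$ and the first otherwise. This gives $\|\pi_\lambda(\check e)-\pi_\lambda(e)\|\le C\varepsilon\Xi+2\lambda\|v\|$. Thus $E=\|e\|/\varepsilon$ and $F=\|v\|/\varepsilon$ obey, for any $0<M\le\lambda/\varepsilon$,

$$E^+\le E-\min(E,M)+CF+C\Xi,\qquad F^+\le F-\min(F,M)+C\Xi .$$

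For $V=E+F^2$ it follows that $V^+\le V+G$, where

$$G=-\min(E,M)-F\min(F,M)+C_1(1+F)\Xi^2$$

and $C_1$ does not depend on $M$.

Put $C_2=1+C_1\mathbb E\Xi^2$, fix $M=2C_2+C_2^2$, and take $\varepsilon\le\lambda/M$. If $V\ge M+M^2$, then either $F\ge M$, or $F<M\le E$. In both cases $\mathbb E[G\mid e,v]\le-(1+F)$. In this region $1+F\le2\sqrt V$, so the binomial theorem gives

$$\mathbb E[(V^+)^{s+1}\mid e,v]\le V^{s+1}-(s+1)(1+F)V^s+C(1+F)V^{s-1/2}.$$

Consequently, $\mathbb E[(V^+)^{s+1}\mid e,v]\le V^{s+1}-V^s+C$ in every state. Summing over blocks bounds the long-run average of $\mathbb EV^s$ by $C$. Within a block, $\|e_k\|\le C\varepsilon(1+V+\Xi)$, which proves the claim. ∎

### A. Lower Bound for All Schemes

**Theorem 1.** *Suppose Assumption 1 holds. For every graph, every $\varepsilon>0$, and every admissible scheme,*

$$\mathcal M\ge\frac{B}{1+B},\qquad B=\frac{\varepsilon^2}{n\rho^2}\Big(\frac1\Phi+\Theta\Big),\qquad\Theta=\frac{4\nu(n-2)}{n+2\nu(a+b+c)} .$$

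*Proof.* We may assume $\mathcal M<\infty$. Let $P_z$ project $\mathcal H$ onto the orthogonal complement of $\{z,\iota z\}$. Put

$$\psi_k=\frac{\langle z_k,\hat z_k\rangle}{\|z_k\|^2},\qquad f_k=-\frac{\langle\iota z_k,\hat z_k\rangle}{\|z_k\|^2},\qquad\tilde f_k=\frac{\|P_{z_k}\hat z_k\|}{\|z_k\|}.$$

These variables are square integrable, because

$$\frac{\|\hat z_k-z_k\|^2}{\|z_k\|^2}=(1-\psi_k)^2+f_k^2+\tilde f_k^2. \tag{16}$$

The three terms measure errors in scale, orientation, and shape.

*Step 1: orientation.* For $2\le m\le k$, apply the flow $z_m\mapsto e^{\iota\theta h_{k-m}}z_m$, $\theta\in\mathbb R$, keeping the centroids and measurements fixed. It preserves volume and all true distances, so it is allowed also when $\nu=0$. We have $\mathcal Df_k=\psi_k$. With $X_m=\iota h_{k-m}z_m$ for $m\ge2$ and $X_0=X_1=0$, the score is

$$S_k=\varepsilon^{-2}\sum_{m=2}^k\Big(b\langle w_m,\Delta^2X_m\rangle-a\langle o_m^\delta,\Delta X_m\rangle-c\langle o_m^q,X_m\rangle\Big).$$

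Write $\Delta^2X_m=Z_m+\iota h_{k-m}\Pi w_m$, where $Z_m$ is determined before $w_m$ is drawn. Since $\langle w_m,\iota\Pi w_m\rangle=0$, the first summand equals $b\langle w_m,Z_m\rangle$. All summands are therefore martingale differences. Also,

$$b\,\mathbb E\|Z_m\|^2=b\,\mathbb E\|\Delta^2X_m\|^2-(2n-2)\varepsilon^2h_{k-m}^2 .$$

It follows that

$$\varepsilon^2\mathbb ES_k^2=\mathbb E\mathcal Q(g^k)-(2n-2)\varepsilon^2\sum_{l\le k-2}h_l^2 .$$

Let $J_N=\mathbb E_NS_k^2$. The subtracted term cancels the noise term of Lemma 4. With (3) and (10), this gives

$$\varepsilon^2J_N\le n\rho^2\Phi-\mu_2(n\rho^2x^2-Y_N)-\mu_1D_N+o(1). \tag{17}$$

Both subtracted terms are nonnegative, since $Y_N\le nT^4U^2=n\rho^2x^2$. Lemma 3 and the Cauchy–Schwarz inequality give

$$(\mathbb E_N\psi_k)^2\le J_N\,\mathbb E_Nf_k^2. \tag{18}$$

*Step 2: shape.* Suppose $\nu>0$. Vary only $z=z_k$, and drop the index $k$. Direct differentiation on $\mathcal H$ gives

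$$\operatorname{div}_z(P_z\hat z)=-(2n-4)\psi,\qquad\varepsilon^2\nabla_z\log\varpi=\Pi(-bw+ao^\delta+co^q)+\nu^{-1}R(z)^To^d .$$

The field $P_z\hat z$ is bounded in $z$ and has locally integrable derivatives, while $\varpi$ has Gaussian decay. Integration by parts yields

$$(2n-4)\,\mathbb E\psi=\mathbb E\langle P_z\hat z,P_z\nabla_z\log\varpi\rangle. \tag{19}$$

On the complete graph, $\operatorname{tr}R(z)^TR(z)=n(n-1)$, $\|R(z)z\|^2=n\|z\|^2$, and $R(z)\iota z=0$. Deleting edges decreases $R(z)^TR(z)$, so on every graph

$$\operatorname{tr}\big(P_zR(z)^TR(z)P_z\big)\le n(n-2).$$

Next, $\|z\|^2\|P_z\Pi w\|^2$ is the complex Gram determinant of $z$ and $\Pi w$. It is unchanged when $z$ is replaced by $z-\Pi w$, which is independent of $w$. Its mean is therefore

$$(2n-4)\frac{\varepsilon^2}b\,\mathbb E\|z-\Pi w\|^2\le(2n-4)\frac{\varepsilon^2}b\,\mathbb E\|z\|^2 .$$

The measurement noises at time $k$ are independent of $(z,w)$. Hence

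$$\varepsilon^2\,\mathbb E\big[\|z\|^2\|P_z\nabla_z\log\varpi\|^2\big]\le(2n-4)\Big(a+b+c+\frac n{2\nu}\Big)\mathbb E\|z\|^2=\frac{(2n-4)^2}{\Theta}\mathbb E\|z\|^2 .$$

Averaging (19) over time and applying the Cauchy–Schwarz inequality gives

$$\varepsilon^2\Theta\,(\mathbb E_N\psi_k)^2\le I_N\,\mathbb E_N\tilde f_k^2. \tag{20}$$

This also holds trivially when $\nu=0$.

*Step 3: combination.* Put $\bar\psi=\mathbb E_N\psi_k$ and $B_N=1/J_N+\varepsilon^2\Theta/I_N$. By (16), (18), and (20),

$$\mathbb E_N\frac{\|\hat z_k-z_k\|^2}{\|z_k\|^2}\ge(1-\bar\psi)^2+B_N\bar\psi^2\ge\frac{B_N}{1+B_N}. \tag{21}$$

Finally, (3) and (17) give $\liminf_NB_N\ge B$. ∎

### B. Necessity of Circular Motion

**Theorem 2.** *Suppose Assumption 1 holds. Let $\tau\ge0$, and let an admissible scheme satisfy $\mathcal M\le B'/(1+B')$, where $B'=B+\tau\varepsilon^2/(n\rho^2\Phi)$. Then*

$$\overline{\mathbb E}\,\frac1n\sum_{i=1}^n\left(1-\frac{|u_{i,k-1}|^2}{U^2}+\Big|\frac{u_{i,k-1}}U+\frac{z_{i,k}}\rho\Big|^2\right)\le\frac{\Phi\,\tau}{x^2\min(\mu_1,\mu_2)} .$$

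*Proof.* By (21), $\limsup_NB_N\le B'$. With (3), this implies

$$\liminf_N\varepsilon^2J_N\ge\frac{n\rho^2\Phi}{1+\tau}\ge(1-\tau)n\rho^2\Phi .$$

Put $\tilde u=u_{k-1}/U$. Inequality (17) now gives

$$x^2\,\overline{\mathbb E}\Big[\mu_2\big(n-\|\Pi\tilde u\|^2\big)+\mu_1\|\Pi\tilde u+z_k/\rho\|^2\Big]\le n\Phi\tau .$$

The quantities multiplying $\mu_2$ and $\mu_1$ are nonnegative. By orthogonality, their sum is $n-\|\tilde u\|^2+\|\tilde u+z_k/\rho\|^2$. ∎

*Remark.* For small $\tau$, on average over time and UAVs, the acceleration is nearly full and points at the centroid from a distance near $\rho$. The constant does not depend on $n$, $\varepsilon$, or the graph. Without noise, exact equality in these conditions leaves only $z_{i,k}=\rho e^{\iota(\theta_i\pm\omega k)}$. Even spacing and a common direction are not claimed to be necessary.

### C. Attainment by the Rotating Polygon

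**Theorem 3.** *Suppose Assumption 1 holds and $\mathcal G$ contains $C_n(1,2)$. For each $\varrho\in(0,\rho)$, the scheme (12)–(15) is admissible for all small $\varepsilon$, and*

$$\mathcal M\le\frac{\varepsilon^2}{n\varrho^2}\Big(\frac1\Phi+\nu\Lambda\Big)+O(\varepsilon^3),\qquad\Lambda=\operatorname{tr}(R^TR)^\dagger+\frac Kn\langle\zeta,(R^TR)^\dagger\zeta\rangle, \tag{22}$$

*where $K$ depends only on $a,b,c,\omega$. Consequently:*

1. *If $\nu=0$, then $n\rho^2\mathcal M^*/\varepsilon^2\to1/\Phi$ as $\varepsilon\to0$.*
2. *If $\mathcal G$ is complete and $\nu\ge0$, then the lower and upper limits of $n\rho^2\mathcal M^*/\varepsilon^2$ as $\varepsilon\to0$ both equal $1/\Phi+4\nu+O(1/n)$. The implied constant depends only on $a,b,c,\nu,\omega$.*

*Proof.* The input bound was checked in Section V. Lemma 5 gives the radius bound for small $\varepsilon$.

For all complex $y\ne0$ and $y'$, we have $0\le|y+y'|-|y|-\langle y/|y|,y'\rangle\le|y'|^2/(2|y|)$. With Lemma 1, this gives, in every state,

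$$\hat\beta_k-\beta_k=R^\dagger o_k^d+O(\|e_k\|^2).$$

By (6), $L_k((\alpha_me^{\iota\omega m}\mathbf t)_m)=\Phi\alpha_k$ up to a geometrically decaying start-up term. Therefore

$$\Phi(\hat\alpha_k-\alpha_k)=\big(\hat L_k-L_k(e)\big)-L_k\big((e^{\iota\omega m}R^\dagger o_m^d)_m\big)+\mathrm{rem}_k .$$

The three terms are estimated separately.

- The first is a linear combination of $o^q,o^\delta,w$, with variance at most $\varepsilon^2\mathcal Q_\omega(h)=\varepsilon^2\Phi$.
- The second is independent of the first. The functional $L_k$ sees only components in $\mathbb C\zeta$, and $R^\dagger o_m^d\perp\iota\zeta$. So this term is a geometrically weighted sum of the independent variables $\langle\zeta,R^\dagger o_m^d\rangle/\sqrt n$, with weights depending only on $a,b,c,\omega$. Its variance is at most $K\Phi^2\varepsilon^2\nu\langle\zeta,(R^TR)^\dagger\zeta\rangle/n$.
- Apart from the start-up term, the remainder is bounded by a geometrically weighted sum of the $\|e_m\|^2$. Lemma 5 and Jensen's inequality give $\overline{\mathbb E}|\mathrm{rem}_k|^s=O(\varepsilon^{2s})$.

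Thus

$$\overline{\mathbb E}\|\hat z_k-z_k\|^2\le\varepsilon^2(1/\Phi+\nu\Lambda)+O(\varepsilon^3),\qquad\overline{\mathbb E}\|\hat z_k-z_k\|^s=O(\varepsilon^s)\ \text{ for all }s .$$

It remains to divide by $\|z_k\|^2$. When $\|e_k\|\le\sqrt n\varrho/2$, we have $\|z_k\|^{-2}\le(n\varrho^2)^{-1}+C\|e_k\|$, and the second term contributes $O(\varepsilon^3)$.

By Lemma 5, the complementary event has long-run probability $O(\varepsilon^s)$ for every $s$. Moreover, $\mathbb E\|z_k\|^{-3}\le C\varepsilon^{-3}$, because $z_k$ contains the independent Gaussian summand $\Pi w_k$ in dimension $2n-2\ge4$. Hölder's inequality with exponents $3/2,6,6$ shows that this event also contributes $O(\varepsilon^3)$. This proves (22).

Now let $\varepsilon\to0$ and then $\varrho\uparrow\rho$, and compare with Theorem 1. For $\nu=0$ the bounds coincide. For the complete graph, Lemma 1 gives $\Lambda=(4n-7+K)/n$, while $\Theta=4\nu+O(1/n)$. ∎

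### D. Loss on Sparse Graphs

**Theorem 4.** *Suppose Assumption 1 holds and $\nu>0$. Let $z^\star$ list, in any order, the vertices of a centered regular $n$-gon of radius $\rho$. If a family of admissible schemes satisfies $\overline{\mathbb E}\|z_k-e^{\iota\omega k}z^\star\|^2\to0$ as $\varepsilon\to0$, then*

$$\liminf_{\varepsilon\to0}\frac{n\rho^2\mathcal M}{\varepsilon^2}\ge\frac{2n-2-|\mathcal E|}{\Phi}.$$

*On a ring, the right side is $(n-2)/\Phi$.*

*Proof.* We may assume $\mathcal M<\infty$. The kernel of $R(z^\star)$ has dimension at least $2n-2-|\mathcal E|$. Let $\phi$ be a unit vector in it.

Apply Lemma 3 to the flow translating $p_m$ with velocity $X_m=h_{k-m}e^{\iota\omega m}\phi$ for $2\le m\le k$. Set $X_m=0$ for $m<2$. The score is again a sum of martingale differences, and

$$\varepsilon^2\mathbb ES_k^2=\mathcal Q((X_{k-l})_l)+\frac1\nu\sum_{m=2}^k\mathbb E\|R(z_m)X_m\|^2 .$$

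The first term tends to $\Phi$ as $k\to\infty$. Since $R(e^{\iota\omega m}z^\star)X_m=0$,

$$\|R(z_m)X_m\|\le C|h_{k-m}|\,\|z_m-e^{\iota\omega m}z^\star\| .$$

Hence $\varepsilon^2\overline{\mathbb E}S_k^2\le\Phi+o(1)$ as $\varepsilon\to0$.

Let $\ell_k=\max(\|z_k\|,\sqrt n\rho)$ and $f_k=\langle X_k,z_k-\hat z_k\rangle/\ell_k$. Then $\mathcal Df_k\ge1/\ell_k-|f_k|/(\sqrt n\rho)$, so

$$\mathbb E_N\frac1{\ell_k}\le(\mathbb E_Nf_k^2)^{1/2}\Big((\mathbb E_NS_k^2)^{1/2}+\frac1{\sqrt n\rho}\Big).$$

By the tracking hypothesis, the lower limit of the left side is $(1-o(1))/(\sqrt n\rho)$. Therefore

$$\liminf_N\mathbb E_Nf_k^2\ge\frac{(1-o(1))\,\varepsilon^2}{n\rho^2\Phi}.$$

As $\phi$ runs over an orthonormal basis of the kernel, the $f_k^2$ sum to at most $\|\hat z_k-z_k\|^2/\|z_k\|^2$. ∎

*Remark.* The bound $(n-2)/\Phi$ holds however small $\nu>0$ is. On $C_n(1,2)$, Theorem 3 with $\varrho\uparrow\rho$ gives $1/\Phi+\nu\Lambda$ for the same pattern. Thus more accurate range sensors cannot replace the missing edges.

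## VII. NUMERICAL EXAMPLE

The formulas are evaluated at the simulation parameters of [1]; no new simulation is reported. Take $n=4$, $T=0.1$ s, $\rho=4$ m, and $\omega=0.05$, so that $U\approx1$ m/s² is the centripetal acceleration of the circle. Use acceleration noise variance $10^{-3}$, displacement and range noise variance $10^{-4}$, and an occluded target.

These choices correspond to $\varepsilon=0.01$ m, $a=\nu=1$, $b=1000$, and $c=0$. Equations (7), (8), and (11) give

$$h_1\approx0.9631536,\qquad h_2\approx0.9287314,\qquad\Phi\approx0.230,\qquad B\approx6.8\times10^{-6}.$$

No admissible scheme has a root-mean-square relative error below about $0.26\%$, which is about $1.0$ cm per UAV at this radius. For polygon tracking on the four-vertex ring, the small-noise bound of Theorem 4 corresponds to about $1.5$ cm.

## VIII. CONCLUSION

Under bounds on acceleration and formation radius, and with at least 24 samples per revolution, relative localization has an explicit error floor that no feedback strategy can pass. Approaching it requires circular motion. In the small-noise limit, the rotating polygon attains it with exact ranging on $C_n(1,2)$, and asymptotically in $n$ with noisy ranging on the complete graph. With noisy ranging on a ring, the same pattern has at least $n-2$ times the exact-range optimal error.

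The exact constant for fixed $n$ with noisy ranges remains open. So do the best motion on a ring and the cost of restricting communication to one hop per sample.
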